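# A determinant proof of the n-step superquadratic convergence of a class of variable metric methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ritter proved that the restricted Broyden methods, with a step size obtained by quadratic interpolation, satisfy $\|x_{j+n}-z\|=o(\|x_j-z\|^2)$ in dimension $n\ge2$. His hypotheses are superlinear convergence to a nondegenerate minimizer $z$, a Lipschitz condition on the Hessian at $z$, and boundedness of the update matrices and their inverses. We give a short, self-contained proof under the same hypotheses by expanding the determinant of one singular matrix. The proof also shows that the quotients $\|x_{j+n}-z\|/\|x_j-z\|^2$, raised to the power $2/(n-1)$, are summable.

AMS (MOS) Subject Classification: 90C30, 90C53

Key Words: Variable metric method, restricted Broyden class, $n$-step convergence, determinant.

## 1. Introduction

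With exact line searches, the usual variable metric methods minimize a strictly convex quadratic function of $n$ variables in at most $n$ steps. For other functions one therefore expects $n$ steps to do at least as well as one Newton step near a nondegenerate minimizer $z$.

Burmeister [2] proved the corresponding estimate $\|x_{j+n}-z\|=O(\|x_j-z\|^2)$ for the Davidon–Fletcher–Powell method with exact line searches. Stoer [10] obtained it locally for the restricted Broyden methods with approximate line searches. Schuller [9] found a one-step estimate for the Broyden–Fletcher–Goldfarb–Shanno method when consecutive directions are uniformly independent. Ritter [8, Theorem 2] replaced $O$ by $o$ in the $n$-step estimate, under Assumption 1 below and with no condition on the directions. Powell [6] discusses possible further improvements. For exact line searches, recent examples show that the Q-order can equal one [5] and that a proposed product estimate fails for $n=3$ [11].

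Ritter's proof decomposes each update matrix into $n$ terms of rank one and imports several estimates from [7], including the convergence of the step sizes to one. Three further lemmas prepare a simultaneous induction on two families of residuals. An argument by contradiction, based on approximate conjugacy of the directions, then gives the result.

In this paper we prove the same theorem without the decomposition, the limit of the step sizes, or conjugacy. We follow a single singular matrix, the error in the inverse Hessian approximation with its component along the search direction projected out. Up to a small perturbation, each iteration multiplies this matrix by an orthogonal projector. From $n$ iterations we obtain a singular, nearly triangular matrix whose diagonal entries are comparable in size to the successive error ratios. Expanding its determinant bounds the product of these ratios. The proof consists of Lemmas 1–3 and Theorem 1 and uses no outside result beyond Taylor's theorem and elementary linear algebra. Afterwards we show that the same lemmas give the other three theorems of [8], under their respective additional assumptions.

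Several ingredients have precedents. Relation (3.2) is a perturbed form of the identity behind Dixon's theorem [3]. It and the second estimate in Lemma 3 ii) have counterparts in [8, Lemmas 2 and 3]. Telescoping Frobenius norms, as in Lemma 3 i), goes back to Broyden, Dennis and Moré [1]. The closest work in spirit is that of Griewank, Schlenkrich and Walther [4] on the adjoint Broyden method for nonlinear equations. There the error matrix also evolves by projections, and a rate is obtained without an independence assumption. Our contribution is the use of the recursion (3.3) in the determinant argument of Theorem 1.

## 2. A class of update formulas

Let $F$ be a real function on $\mathbb R^n$ with Hessian $G(x)$, and write $g_j=\nabla F(x_j)$. Primes denote transposes, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The iteration is

$$
x_{j+1}=x_j-\sigma_js_j,\qquad s_j=H_jg_j,\qquad
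\sigma_j=\frac{g_j's_j}{2\,\bigl(F(x_j-s_j)-F(x_j)+g_j's_j\bigr)} . \tag{2.1}
$$

Put $p_j=s_j/\|s_j\|$ and $d_j=(g_j-g_{j+1})/\|\sigma_js_j\|$. With the index $j$ omitted on the right, the update is

$$
H_{j+1}=\frac{pp'}{d'p}+\Bigl(I-\frac{pd'}{d'p}\Bigr)\Bigl(H-\theta\,\frac{Hdd'H}{d'Hd}\Bigr)\Bigl(I-\frac{dp'}{d'p}\Bigr),
\qquad
\theta=\frac{\beta_2\,d'Hd}{\beta_1\,d'p+\beta_2\,d'Hd}. \tag{2.2}
$$

The right side is affine in $\theta$. It is the BFGS update for $\theta=0$ and the DFP update for $\theta=1$, and multiplying out gives formula (2.4) of [8].

The following hypotheses are those of [8, Assumption 1]. They are motivated by the global convergence theory in [7] and do not require $x_0$ to be near $z$ or $H_0$ to be near $G(z)^{-1}$.

**Assumption 1**

i) The infinite sequences $\{x_j\}$ and $\{H_j\}$ are generated by (2.1) and (2.2), where $\beta_1\beta_2\ge0$, $\beta_1+\beta_2\neq0$, and $H_0$ is symmetric and positive definite.

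ii) $F$ is twice continuously differentiable near a point $z$ at which $\nabla F(z)=0$ and $G=G(z)$ is positive definite. Near $z$ we have $\|G(x)-G\|\le L\|x-z\|$.

iii) $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

iv) The eigenvalues of all $H_j$ lie in a fixed interval $[\tau_1,\tau_2]$ with $\tau_1>0$.

All estimates below refer to sufficiently large indices, with constants independent of the indices. Applied to a vector or matrix, $O(\cdot)$ bounds its norm. We write $u_j\asymp v_j$ if $u_j/v_j$ lies between two positive constants.

The substitution $x\mapsto G^{1/2}(x-z)$ replaces $g_j$, $s_j$, $H_j$ by $G^{-1/2}g_j$, $G^{1/2}s_j$, $G^{1/2}H_jG^{1/2}$. It preserves (2.1) and (2.2), and it changes only the constants in our assumptions and theorems. In the lemmas and in all proofs we therefore take

$$
z=0,\qquad G=I,
$$

and we set

$$
e_j=\|g_j\|,\qquad P_j=I-p_jp_j' .
$$

**Lemma 1**

*Under Assumption 1 the following hold.*

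i) $\|x_j\|\asymp\|s_j\|\asymp p_j'g_j\asymp e_j$. *In particular,* $e_{j+1}=o(e_j)$ *and* $\sum e_j<\infty$.

ii) $\sigma_j=(1+O(e_j))\,g_j's_j/\|s_j\|^2$.

iii) $d_j=p_j+O(e_j)$ *and* $g_{j+1}=P_jg_j+O(e_j^2)$.

*Proof.* The Lipschitz condition gives $g_j=x_j+O(\|x_j\|^2)$. The bounds on $H_j$ give $\|s_j\|\asymp e_j$ and $g_j's_j\asymp e_j^2$. Together with superlinear convergence this proves i).

By Taylor's theorem the denominator in (2.1) equals $s_j'G(\xi_j)s_j$ for some $\xi_j$ between $x_j$ and $x_j-s_j$. Since $G(\xi_j)=I+O(e_j)$, we obtain ii).

Consequently $\sigma_j\asymp1$ and $\sigma_js_j=p_jp_j'g_j+O(e_j^2)$. Both parts of iii) now follow from

$$
g_j-g_{j+1}=x_j-x_{j+1}+O(e_j^2)=\sigma_js_j+O(e_j^2). \qquad\blacksquare
$$

## 3. Rates of convergence

Assumption 1 is in force throughout this section. Define the bounded matrices

$$
E_j=H_j-I,\qquad A_j=P_jE_j .
$$

Each $A_j$ is singular, because $p_j'A_j=0$. The next lemma is the only place where the update formula is used.

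**Lemma 2**

*There are bounded vectors $c_j$ and numbers $\lambda_j\asymp e_{j+1}/e_j$ such that*

$$
E_{j+1}=A_j-A_jp_jc_j'+O(e_j), \tag{3.1}
$$

$$
A_jp_j=-\lambda_jp_{j+1}+O(e_j), \tag{3.2}
$$

$$
A_{j+1}=P_{j+1}A_j+O(e_j). \tag{3.3}
$$

*Proof.* We omit the index $j$ and put

$$
h=p'Hp\asymp1,\qquad a=Ap=PHp,\qquad c=p+\theta a/h .
$$

Since $d=p+O(e)$, we have $d'p>0$ and hence $0\le\theta\le1$. Replacing $d$ by $p$ in (2.2), with $\theta$ held fixed, gives

$$
H_{j+1}=pp'+PHP-\theta aa'/h+O(e). \tag{3.4}
$$

Subtract $I=pp'+P$ and use $PEP=A-ap'$. The result is (3.1).

Next apply (3.4) to $g_{j+1}=Pg+O(e^2)$. From $PHg=Ps=0$ we get $PHPg=-(p'g)a$, and therefore

$$
s_{j+1}=-(c'g)\,a+O(e^2).
$$

Moreover $a'g=p'HPg=\|s\|-h\,p'g$, so that

$$
c'g=(1-\theta)\,p'g+\theta\,\|s\|/h\asymp e .
$$

Division by $c'g$ proves (3.2) with $\lambda=\|s_{j+1}\|/c'g$.

Finally, (3.2) gives $P_{j+1}a=O(e)$. Multiplying (3.1) on the left by $P_{j+1}$ thus yields (3.3). $\blacksquare$

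We now iterate (3.3).

**Lemma 3**

i) *The vectors $r_j=A_j'p_{j+1}$ satisfy $\sum\|r_j\|^2<\infty$.*

ii) *For $j<k\le j+n$,*

$$
A_k=P_k\cdots P_{j+1}A_j+O(e_j)\qquad\text{and}\qquad A_kp_j=O(e_j).
$$

*Proof.* By (3.3) and the theorem of Pythagoras,

$$
\|A_{j+1}\|_F^2=\|A_j\|_F^2-\|r_j\|^2+O(e_j).
$$

Summation over $j$ proves i). The first formula in ii) is (3.3) applied $k-j$ times. It implies the second, since $P_{j+1}A_jp_j=O(e_j)$ by (3.2). $\blacksquare$

We can now prove the main result. Its first assertion is [8, Theorem 2].

**Theorem 1**

*Let $n\ge2$ and let Assumption 1 hold. Then*

$$
\frac{\|x_{j+n}-z\|}{\|x_j-z\|^2}\to0
\qquad\text{and}\qquad
\frac{\|g_{j+n}\|}{\|g_j\|^2}\to0
\qquad\text{as } j\to\infty .
$$

*Moreover, both quotients, raised to the power $2/(n-1)$, are summable over $j$.*

*Proof.* Put $\eta_j=e_j+\|r_j\|+\dots+\|r_{j+n-1}\|$. Then $\sum\eta_j^2<\infty$ by Lemma 1 i) and Lemma 3 i).

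For a given $j$ let $T$ be the $n\times n$ matrix with entries

$$
t_{kl}=p_{k+1}'\,(P_k\cdots P_{j+1})\,A_j\,p_l,\qquad j\le k,\,l\le j+n-1,
$$

where the product in parentheses is $I$ for $k=j$. Thus $T=WA_jS$, where $W$ has the rows $p_{k+1}'P_k\cdots P_{j+1}$ and $S$ has the columns $p_l$. Since $A_j$ is singular, $\det T=0$.

By Lemma 3 ii),

$$
t_{kl}=p_{k+1}'A_kp_l+O(e_j)=r_k'p_l+O(e_j).
$$

This has three consequences:

- every entry of $T$ is $O(\eta_j)$;
- every entry with $l<k$ is $O(e_j)$, because $A_kp_l=O(e_l)$;
- $t_{kk}=-\lambda_k+O(e_j)$ by (3.2), and in particular $\lambda_k=O(\eta_j)$.

In the expansion of $\det T$, every term except the product of the diagonal entries has a factor from below the diagonal. Hence

$$
0=\det T=(-1)^n\lambda_j\cdots\lambda_{j+n-1}+O(e_j\eta_j^{\,n-1}).
$$

Since $\lambda_j\cdots\lambda_{j+n-1}\asymp e_{j+n}/e_j$, we conclude that

$$
e_{j+n}=O(e_j^2\,\eta_j^{\,n-1}).
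$$

All assertions follow from $\sum\eta_j^2<\infty$ and $\|x_j\|\asymp e_j$. $\blacksquare$

The remaining results of [8] require additional hypotheses. They are not needed for Theorem 1, but they follow quickly from the same lemmas.

**Assumption 2**

For large $j$ the matrices $S_j=(p_{j-1},\dots,p_{j-n})$ are nonsingular, and their inverses are bounded.

The next statement is [8, Theorem 1], which extends the result of Schuller [9].

**Theorem 2**

*Under Assumptions 1 and 2,*

$$
\frac{\|x_{j+1}-z\|}{\|x_j-z\|}=O(\|x_{j-n}-z\|),\qquad
\|H_j-G^{-1}\|=O(\|x_{j-n-1}-z\|).
$$

*Proof.* Lemma 3 ii) gives $A_jS_j=O(e_{j-n})$, so $A_j=O(e_{j-n})$. Then $\lambda_j=O(e_{j-n})$ by (3.2), and $E_{j+1}=O(e_{j-n})$ by (3.1). $\blacksquare$

The last hypothesis bounds the error ratios from below. For $n\ge2$ let

$$
\nu_j=\max\{\|(H_j-G^{-1})w\| : w'p_j=0,\ \|w\|=1\}.
$$

**Assumption 3**

There is a $\delta>0$ such that $\|g_{j+1}\|/\|g_j\|\ge\delta\max\{\nu_j,\|g_{j-n+1}\|\}$ for large $j$.

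In [8] the place of $\nu_j$ is taken by $\max_i\|d_{ij}-GH_jd_{ij}\|$, where $d_{2j},\dots,d_{nj}$ is an $H_j$-conjugate basis of the hyperplane orthogonal to $p_j$ with $\|H_jd_{ij}\|=1$. By Assumption 1 iv) these bases are uniformly well conditioned, so the two formulations are equivalent. The following theorem contains [8, Theorems 3 and 4].

**Theorem 3**

*Let $n\ge2$ and let Assumptions 1 and 3 hold. Then*

i) $\|x_{j+1}-z\|/\|x_j-z\|=O(\|x_{j-n+1}-z\|)$,

ii) $\|H_j-G^{-1}\|+|1-\sigma_j|=O(\|x_{j-n}-z\|)$,

iii) *for $i<k\le i+n$,*

$$
\|H_kd_i-p_i\|=O(\|g_i\|),\qquad
|p_k'Gp_i|+\frac{|g_k'p_i|}{\|g_k\|}=O\Bigl(\frac{\|g_i\|}{\|g_{k-n}\|}\Bigr).
$$

*Proof.* In our coordinates $\nu_k=\|E_kP_k\|=\|A_k\|$. Thus Assumption 3 says that $A_k=O(\lambda_k)$ and $e_{k-n+1}=O(\lambda_k)$. We claim that

$$
p_i'A_k=O(e_i)\quad\text{and}\quad\lambda_k\,p_i'p_{k+1}=O(e_i)\qquad(i\le k<i+n). \tag{3.5}
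$$

For each $k$ the first estimate implies the second, by (3.2). The first holds for $k=i$, since $p_i'A_i=0$. It passes from $k$ to $k+1$ because (3.3) and $A_k=O(\lambda_k)$ give

$$
p_i'A_{k+1}=p_i'A_k-(p_i'p_{k+1})\,p_{k+1}'A_k+O(e_k)=O(e_i).
$$

This proves (3.5), and hence

$$
p_i'p_k=O(e_i/e_{k-n})\qquad(i<k\le i+n). \tag{3.6}
$$

The bound in (3.6) tends to zero when $k-i<n$. The Gram matrix of $p_{j-n+1},\dots,p_j$ therefore tends to $I$, and (3.5) yields $A_j=O(e_{j-n+1})$. Now (3.2) gives i), and (3.1) gives $E_j=O(e_{j-n})$. Since $\sigma_j=1+O(\|E_j\|+e_j)$ by Lemma 1 ii), part ii) follows.

For $i<k\le i+n$, relations (3.1) and (3.5) and the symmetry of $E_k$ show that $E_kp_i=O(e_i)$. Part iii) follows from this, (3.6), and

$$
H_kd_i-p_i=E_kp_i+O(e_i),\qquad g_k'p_i=s_k'p_i-g_k'E_kp_i. \qquad\blacksquare
$$
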